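# Row-dependent truncation and lower bounds for block-sparse stochastic Galerkin preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncation preconditioner keeps the first $r$ parametric terms of a stochastic Galerkin matrix and has at most $2r+1$ nonzero blocks per row. We ask how much better a preconditioner of comparable sparsity can be, in the worst case over the mesh, the polynomial degree and the number of parameters. We consider affine diffusion coefficients with uniformly distributed parameters and $|a_m|\le\gamma_m a_0$, where $\tau=\sum_m\gamma_m<1$. We show that, if the retained parameters may vary from row to row, then $O(r)$ blocks per row give condition number $\kappa=1+O(r^{-1/2})$ as $r\to\infty$. The constants are absolute; in particular, they do not depend on $\tau$. When the bounds $\gamma_m$ are attained at a common point, we prove a lower bound for all preconditioners with a given number of nonzero blocks. If also $\gamma_m$ is proportional to $m^{-\sigma}$, as in the standard Fourier test problem, our bounds match. The best value of $(\kappa-1)/(\kappa+1)$ with $s$ blocks per row is then of order

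$$\tau s^{1/2-\sigma}\,(1-\tau+s^{1-\sigma})^{-1/2},$$

whereas truncation gives $\tau s^{1-\sigma}(1-\tau+s^{1-\sigma})^{-1}$. The general upper bound is an existence result. For algebraic decay and fixed $\tau$, a simple randomized construction attains the optimal rate in $s$.

## 1. Introduction

The stochastic Galerkin finite element method (SGFEM) turns a PDE with random inputs into one large system of coupled deterministic problems. Many preconditioners for this system are obtained by discarding some of the couplings. This paper studies which couplings should be kept.

Our model problem is

$$-\nabla\cdot(a(x,y)\nabla u(x,y))=f(x)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad a(x,y)=a_0(x)+\sum_{m\ge1}a_m(x)y_m,$$

with independent parameters $y_m$ uniformly distributed on $[-1,1]$. Finite elements of size $h$ and Legendre polynomials of total degree at most $k$ in $M$ parameters lead to the matrix

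$$A=I\otimes K_0+\sum_{m=1}^M G_m\otimes K_m. \tag{1.1}$$

It consists of $N_y\times N_y$ blocks, at most $2M+1$ of which are nonzero in each row.

The mean-based preconditioner $P_0=I\otimes K_0$ was introduced by Ghanem and Kruger [9] and analyzed by Powell and Elman [19]. Ullmann [23] replaced its first factor by a Frobenius-optimal matrix. Sousedík and Ghanem [20] truncated the sum of Kronecker products inside a hierarchical Gauss–Seidel method.

Bespalov, Loghin and Youngnoi [5] studied the *truncation preconditioners*

$$P_r=I\otimes K_0+\sum_{m=1}^{\min(r,M)}G_m\otimes K_m ,$$

which Kubínová and Pultarová [11] had analyzed for $r=0$ and $r=M-1$. They proved that $P_r$ and its symmetric block Gauss–Seidel approximation are spectrally equivalent to $A$, uniformly in $h$, $k$ and $M$. A similar analysis for optimal control problems appears in [15]. The accuracy of $P_r$ is governed by the sum of the discarded amplitudes, and the bounds deteriorate when $a$ comes close to zero.

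The same sum limits the compression of (1.1) in adaptive methods. For globally supported terms with $\|a_m\|_\infty\asymp m^{-\sigma}$, truncation gives the rate $r^{1-\sigma}$ [1, 10], while Legendre approximations of the solution converge at every rate below $\sigma-1/2$ [7]. Multilevel expansions of the coefficient avoid this gap [2].

In this paper we compare $P_r$ with all preconditioners of similar block sparsity. Suppose that $|a_m|\le\gamma_ma_0$ with $\sum\gamma_m=1-\delta<1$, and let $T_r=\sum_{m>r}\gamma_m$. We measure quality by $\varepsilon=(\kappa-1)/(\kappa+1)$, where $\kappa$ is the preconditioned condition number, in the worst case over $h,k,M$. Our lower bounds also assume that all the bounds $\gamma_m$ are attained at one point of $\Omega$. We prove the following.

1. Truncation gives $\varepsilon=T_r/(\delta+T_r)$. This is exactly optimal among preconditioners that couple only the first $r$ parameters (Proposition 3.2).
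2. Preconditioners with at most $sN_y$ nonzero blocks, with arbitrary positions and entries, cannot do better than $\varepsilon=T_{2s}/\sqrt{8s(\delta+T_s)}$ (Theorem 3.3).
3. Keeping $O(r)$ reweighted parameters in each row, chosen differently in different rows, gives $\varepsilon\le Cr^{-1/2}\,T_r/(\delta+T_r)$ with an absolute constant $C$ (Theorem 4.5). Thus a bounded number of blocks per row gives $\kappa\le2$, however small $\delta$ is and however slowly $\gamma_m$ decays.
4. For $\gamma_m$ proportional to $m^{-\sigma}$, a sharper form of this upper bound matches the lower bound, uniformly in $\delta$ (Theorem 6.1). Truncation then misses the optimum by a factor of order $\sqrt{r/(\delta+T_r)}$.

For algebraic decay and fixed $\delta$ we also give a randomized construction (Theorem 5.2). It raises the rate of parametric operator compression from $\sigma-1$ to $\sigma-1/2$ (Corollary 6.2). We know of no earlier lower bound over arbitrary block patterns for (1.1), and of no earlier approximation of (1.1) that attains these rates.

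The method comes from spectral graph sparsification [4, 21], where both the rate $s^{-1/2}$ and lower bounds of that order are known [4, 22]. Sparsifiers for block diagonally dominant matrices also exist [12], but their size bounds depend on the block size, which here depends on $h$. Two further steps are needed. The first reduces all meshes and polynomial degrees to one weighted hypercube, without loss in the constants. The second uses the parities of the dominant parameters to alternate the sign of the sparsification error, and this yields the sharp dependence on $\delta$.

Section 2 fixes the setting and section 3 proves the lower bounds. Section 4 introduces and analyzes row-dependent truncation, and section 5 gives the randomized construction. Section 6 treats two test problems analytically, and section 7 lists open questions.

## 2. Problem formulation

We write $B\preceq B'$ if $B'-B$ is positive semidefinite. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf e_i$ denotes a coordinate vector.

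### 2.1. The parametric diffusion coefficient

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytope, and let $a_0$ be bounded above and below by positive constants. Except in §6.2, we always assume the following.

**(A1)** There are numbers $\gamma_1\ge\gamma_2\ge\dots>0$ with $|a_m|\le\gamma_ma_0$ a.e. in $\Omega$ and $\tau:=\sum_m\gamma_m<1$.

We set

$$\delta:=1-\tau,\qquad T_r:=\sum_{m>r}\gamma_m .$$

The lower bounds require that (A1) does not overestimate the coefficient.

**(A2)** There is a point $x_*\in\Omega$ at which every $a_m/a_0$ is continuous and has modulus $\gamma_m$.

The affine test problem of [5] satisfies both assumptions (see §6.1). The theory in [5] uses only a pointwise bound on $\sum_m|a_m|$. We show in §6.2 that such a bound is not enough for our upper bounds.

### 2.2. Galerkin approximations

Let $X_h\subset H^1_0(\Omega)$ be a family of Lagrange finite element spaces with mesh size $h\to0$. Let $K_m$ be the stiffness matrix with coefficient $a_m$. In the upper bounds, $X_h$ may be any finite-dimensional subspace of $H_0^1(\Omega)$.

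The parametric basis consists of the orthonormal Legendre polynomials indexed by

$$\mathbb I_k^M=\{\alpha\in\mathbb N_0^M:\ \alpha_1+\dots+\alpha_M\le k\},\qquad N_y=\operatorname{card}\mathbb I_k^M=\binom{M+k}{k}.$$

The only nonzero entries of $G_m$ are

$$[G_m]_{\alpha,\alpha+\mathbf e_m}=[G_m]_{\alpha+\mathbf e_m,\alpha}=c_{\alpha_m+1},\qquad c_j=\frac{j}{\sqrt{4j^2-1}} .$$

Note that $1/2<c_j\le c_1=1/\sqrt3$ and $c_j\to1/2$.

Suppose that $\mathbf v$ represents $(v_\alpha)_\alpha$ with $v_\alpha\in X_h$, and put $\xi_i(x)=(\partial_iv_\alpha(x))_\alpha$. For every $N_y\times N_y$ matrix $G$,

$$\mathbf v^T(G\otimes K_m)\mathbf v=\sum_{i=1}^d\int_\Omega a_m\,\xi_i^TG\,\xi_i\,dx. \tag{2.1}$$

Assumption (A1) gives $(1-\tau)P_0\preceq A\preceq(1+\tau)P_0$.

### 2.3. Block-sparse preconditioners

For a symmetric positive definite $P$, let $\kappa(P^{-1}A)$ be the ratio of the extreme eigenvalues of $P^{-1}A$. Put

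$$\varepsilon(P):=\frac{\kappa(P^{-1}A)-1}{\kappa(P^{-1}A)+1}.$$

This is the least $\varepsilon$ such that $(1-\varepsilon)A\preceq cP\preceq(1+\varepsilon)A$ for some $c>0$.

**Definition 2.1.** For $s\in\mathbb N$, let

$$\varepsilon_*(s):=\sup_{h,k,M}\ \inf_P\ \varepsilon(P),$$

where $P$ ranges over the symmetric positive definite matrices with at most $sN_y$ nonzero blocks.

The choice $P=P_0$ shows that $\varepsilon_*(s)\le\tau<1$. The definition restricts only the average number of blocks per row. Our constructions bound the number in every row.

## 3. Lower bounds

Throughout this section we assume (A1) and (A2).

### 3.1. Localization

Fix $M,n\in\mathbb N$ and let $\mathcal B=\{0,\dots,n-1\}^M$. Let $Y_m$ act on the $m$th coordinate of $\mathbb R^{\mathcal B}$ as $\operatorname{tridiag}(\frac12,0,\frac12)$, and set

$$\hat A:=I-\sum_{m=1}^M\gamma_mY_m .$$

For $z\in\{\pm1\}^M$, define the unit vector $\mathbf v^z$ by

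$$v^z_\alpha:=z^\alpha v_\alpha,\qquad v_\alpha:=\prod_{m=1}^M\sqrt{\frac2{n+1}}\,\sin\frac{\pi(\alpha_m+1)}{n+1}>0 .$$

With $\mu=\cos(\pi/(n+1))$, we have

$$\hat A\mathbf v^z=\lambda(z)\mathbf v^z,\qquad\lambda(z)=1-\mu\sum_{m=1}^M\gamma_mz_m. \tag{3.1}$$

Choose functions $\phi_h\in X_h$ whose supports shrink to $x_*$, normalized by $\int_\Omega a_0|\nabla\phi_h|^2dx=1$. We identify them with their coefficient vectors. Let $\varsigma_m$ be the sign of $-a_m/a_0$ at $x_*$. For an offset $\beta$ with $\beta+\mathcal B\subset\mathbb I_k^M$, define the matrix $Z$ by

$$Z\mathbf e_\alpha:=\varsigma^\alpha\,\mathbf e_{\beta+\alpha}\otimes\phi_h,\qquad\alpha\in\mathcal B .$$

**Lemma 3.1.** *If $h\to0$ and $\min_m\beta_m\to\infty$, then $Z^TAZ\to\hat A$.*

*Proof.* The diagonal entries of $Z^TAZ$ equal $1$. The entry in position $(\alpha,\alpha+\mathbf e_m)$ is

$$\varsigma_m\,c_{\beta_m+\alpha_m+1}\int_\Omega a_m|\nabla\phi_h|^2dx ,$$

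which tends to $-\gamma_m/2$ by (A2). Up to symmetry, all other entries vanish. ∎

### 3.2. Spectral analysis

We first show that $P_r$ cannot be improved by changing its blocks or by adding couplings among the first $r$ parameters.

**Proposition 3.2.** *Let $\mathcal P_r$ be the set of symmetric positive definite matrices whose block $(\alpha,\alpha')$ vanishes whenever $\alpha_m\ne\alpha'_m$ for some $m>r$. Then*

$$\sup_{h,k,M}\ \inf_{P\in\mathcal P_r}\varepsilon(P)=\sup_{h,k,M}\varepsilon(P_r)=\frac{T_r}{\delta+T_r}.$$

*The corresponding condition number is $1+2T_r/\delta$.*

*Proof.* The truncated coefficient is at least $(\delta+T_r)a_0$ and differs from $a$ by at most $T_ra_0$. So the spectrum of $P_r^{-1}A$ lies within $T_r/(\delta+T_r)$ of $1$. Since $P_r\in\mathcal P_r$, this proves both upper bounds.

Now let $M>r$ and $P\in\mathcal P_r$. Put $\mathbf 1=(1,\dots,1)$, and let $z_m=1$ for $m\le r$ and $z_m=-1$ for $m>r$. The sign $z^\alpha$ takes the same value on any two indices coupled by $P$. Hence $Z\mathbf v^z$ and $Z\mathbf v^{\mathbf 1}$ have equal $P$-energy, and $\kappa(P^{-1}A)$ is at least the ratio of their $A$-energies.

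This ratio does not depend on $P$. By Lemma 3.1 it tends to $\lambda(z)/\lambda(\mathbf 1)$, which tends to $(\delta+2T_r)/\delta$ as $n,M\to\infty$. ∎

The main result of this section allows arbitrary patterns.

**Theorem 3.3.** *Under (A1) and (A2), for every $s\in\mathbb N$,*

$$\varepsilon_*(s)\ \ge\ \frac{T_{2s}}{\sqrt{8s\,(\delta+T_s)}} .$$

*Proof.* Fix $\varepsilon\in(\varepsilon_*(s),1)$, $M>s$ and $n\ge2$. For every $h$ and $k$ there is a symmetric matrix $P$ with at most $sN_y$ nonzero blocks and $\pm(P-A)\preceq\varepsilon A$.

*Step 1: reduction to a scalar matrix.* Let $b(\alpha)$ be the number of nonzero blocks in row $\alpha$ of $P$. Let $\mathcal O$ be the set of offsets $\beta$ with $\beta+\mathcal B\subset\mathbb I_k^M$ and $\min_m\beta_m\ge\sqrt k$. This set is a translate of $\mathbb I_{k'}^M$ with $k'=k-M(n-1)-M\lceil\sqrt k\rceil$. Therefore $\operatorname{card}\mathcal O/N_y\to1$ as $k\to\infty$. Since $\sum_\alpha v_\alpha^2=1$,

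$$\sum_{\beta\in\mathcal O}\ \sum_{\alpha\in\mathcal B}v_\alpha^2\,b(\beta+\alpha)\le sN_y .$$

We can thus choose $\beta\in\mathcal O$ with $\sum_\alpha v_\alpha^2b(\beta+\alpha)\le s+o(1)$.

Let $h\to0$ and $k\to\infty$ with these offsets. By Lemma 3.1, the matrices $Z^TPZ$ are bounded, and a subsequence converges to a symmetric matrix $\hat P$. Let $s_\alpha$ be the number of nonzero entries in row $\alpha$ of $\hat P$. An entry that is nonzero in the limit is eventually nonzero along the subsequence, so

$$\pm(\hat P-\hat A)\preceq\varepsilon\hat A,\qquad\sum_{\alpha\in\mathcal B}v_\alpha^2s_\alpha\le s. \tag{3.2}$$

In particular, $\hat P_{\alpha\alpha}\ge1-\varepsilon>0$.

*Step 2: the residuals are small.* Restrict $z$ by $z_1=\dots=z_s=1$, and let $\mathbb E$ denote the average over the remaining signs. Put

$$\bar\lambda:=\mathbb E\lambda(z)=1-\mu\sum_{m\le s}\gamma_m\ \ge\ \lambda(\mathbf 1),\qquad\rho_\alpha(z):=\frac{[(\hat P-\hat A)\mathbf v^z]_\alpha}{v^z_\alpha}.$$

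By (3.2), $\hat P-\hat A=\hat A^{1/2}F\hat A^{1/2}$ with $\|F\|\le\varepsilon$. As $\|\hat A\|\le2$, we obtain

$$\sum_\alpha v_\alpha^2\,\rho_\alpha(z)^2=\|(\hat P-\hat A)\mathbf v^z\|^2\le2\varepsilon^2\lambda(z). \tag{3.3}$$

*Step 3: a sparse row misses most parameters.* By (3.1),

$$\rho_\alpha(z)=\Big(\sum_{\alpha'}\hat P_{\alpha\alpha'}\frac{v_{\alpha'}}{v_\alpha}z^{\alpha'-\alpha}-\bar\lambda\Big)+\mu\sum_{m=s+1}^M\gamma_mz_m .$$

Expand $\rho_\alpha$ in the multilinear monomials in $z_{s+1},\dots,z_M$. These are orthonormal with respect to $\mathbb E$, and the sum of all the coefficients is $\rho_\alpha(\mathbf 1)$.

Since $\hat P_{\alpha\alpha}\ne0$, the bracket involves at most $s_\alpha$ monomials, the constant included. By the Cauchy–Schwarz inequality, the coefficients of $\rho_\alpha$ on these monomials sum to at least $-(s_\alpha\mathbb E\rho_\alpha^2)^{1/2}$. The other nonzero coefficients are the numbers $\mu\gamma_m$, $s<m\le M$, with at most $s_\alpha$ of them omitted. Hence

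$$\mu\,(T_{s+s_\alpha}-T_M)\le\rho_\alpha(\mathbf 1)+\big(s_\alpha\,\mathbb E\rho_\alpha^2\big)^{1/2}. \tag{3.4}$$

Monotonicity of $(\gamma_m)$ gives $T_{s+s_\alpha}\ge T_{2s}-\gamma_{2s}(s_\alpha-s)$. By (3.2), it follows that $\sum_\alpha v_\alpha^2T_{s+s_\alpha}\ge T_{2s}$. Multiply (3.4) by $v_\alpha^2$, sum over $\alpha$, and apply the Cauchy–Schwarz inequality with (3.2) and (3.3). This yields

$$\mu\,(T_{2s}-T_M)\le\varepsilon\sqrt{2\lambda(\mathbf 1)}+\varepsilon\sqrt{2s\bar\lambda}\le\varepsilon\sqrt{8s\bar\lambda}.$$

Finally let $n,M\to\infty$, so that $\mu\to1$, $T_M\to0$ and $\bar\lambda\to\delta+T_s$. ∎

## 4. Row-dependent truncation preconditioners

This section and the next use only (A1).

**Definition 4.1.** A *weight family* $w=(w_0,\dots,w_M)$ consists of real functions on $\{0,1\}^M$ such that, for $m\ge1$, $w_m(\omega)$ does not depend on $\omega_m$. Its *degree* is

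$$\deg w:=\max_\omega\ \operatorname{card}\{m\ge1:\ w_m(\omega)\ne0\}.$$

Put $\widetilde W_m=\operatorname{diag}(w_m(\alpha\bmod2))_{\alpha\in\mathbb I_k^M}$. The associated preconditioner is

$$P_w:=\widetilde W_0\otimes K_0+\sum_{m=1}^M\widetilde W_mG_m\otimes K_m .$$

The matrices $\widetilde W_m$ and $G_m$ commute, so $P_w$ is symmetric. It has at most $2\deg w+1$ nonzero blocks per row, and each is a scalar multiple of the corresponding block of $A$. Taking $w_m=1$ for $m\le r$ and $w_m=0$ otherwise gives $P_r$.

### 4.1. Reduction to the hypercube

On $\mathbb R^{\{0,1\}^M}$, let $X_m$ be the permutation matrix that flips the $m$th bit, and let $W_m=\operatorname{diag}(w_m)$. Define

$$H:=I-\sum_{m=1}^M\gamma_mX_m,\qquad H_w:=W_0-\sum_{m=1}^M\gamma_mW_mX_m .$$

Note that

$$H\succeq\delta I+\sum_{m=1}^M\gamma_m(I-X_m). \tag{4.1}$$

**Lemma 4.2.** *If $\pm(H_w-H)\preceq\varepsilon H$, then $\pm(P_w-A)\preceq\varepsilon A$ for every $k$, every $X_h$ and every coefficient satisfying (A1).*

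*Proof.* Put $\nu_j=j/(2j+1)$. Then $\nu_0=0$ and $c_{j+1}^2=(1-\nu_j)\nu_{j+1}$, which is the classical chain sequence representation [6]. For a finitely supported sequence $\mathbf u=(u_j)_{j\ge0}$, define $V_j\mathbf u\in\mathbb R^{\{0,1\}}$ by

$$[V_j\mathbf u]_{j\bmod2}=\sqrt{1-\nu_j}\;u_j,\qquad[V_j\mathbf u]_{(j+1)\bmod2}=\sqrt{\nu_{j+1}}\;u_{j+1}.$$

The map $B\mapsto\sum_{j\ge0}V_j^TBV_j$ sends $\operatorname{diag}(b_0,b_1)$ to $\operatorname{diag}(b_{j\bmod2})_{j\ge0}$. It sends the $2\times2$ flip to the Jacobi matrix with zero diagonal and off-diagonal entries $c_1,c_2,\dots$.

For $\beta\in\mathbb N_0^M$, let $V_\beta=V_{\beta_1}\otimes\dots\otimes V_{\beta_M}$. Let $\Phi(B)$ be the principal submatrix of $\sum_\beta V_\beta^TBV_\beta$ indexed by $\mathbb I_k^M$. The linear map $\Phi$ preserves $\preceq$. Each $W_mX_m$ is a linear combination of Kronecker products with the flip in position $m$ and diagonal factors elsewhere. Hence

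$$\Phi(I)=I,\qquad\Phi(W_0)=\widetilde W_0,\qquad\Phi(X_m)=G_m,\qquad\Phi(W_mX_m)=\widetilde W_mG_m .$$

For $t\in\mathbb R^M$, set $A(t)=I+\sum_mt_mG_m$ and $P(t)=\widetilde W_0+\sum_mt_m\widetilde W_mG_m$. Applying $\Phi$ to the hypothesis gives

$$\pm\big(P(t)-A(t)\big)\preceq\varepsilon A(t) \tag{4.2}$$

at $t=(-\gamma_1,\dots,-\gamma_M)$.

For $z\in\{\pm1\}^M$, conjugation by $\operatorname{diag}(z^\alpha)$ replaces $G_m$ by $z_mG_m$ and fixes diagonal matrices. So (4.2) holds at every vertex of the box $\prod_m[-\gamma_m,\gamma_m]$. Both sides are affine in $t$, so it holds throughout the box. Take $t_m=a_m(x)/a_0(x)$, multiply by $a_0(x)$, and integrate using (2.1). ∎

### 4.2. Spectral analysis

We use the following strengthening, due to Kyng, Luh and Song, of the theorem of Marcus, Spielman and Srivastava [17].

**Theorem 4.3** ([13, Corollary 1.6]). *For any finite family of real vectors $\mathbf u_e$ there are signs $\xi_e\in\{\pm1\}$ with*

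$$\Big\|\sum_e\xi_e\mathbf u_e\mathbf u_e^T\Big\|\le4\,\Big\|\sum_e\|\mathbf u_e\|^2\,\mathbf u_e\mathbf u_e^T\Big\|^{1/2}.$$

Let $1\le r<M$. Write a vertex of $\{0,1\}^M$ as $(\eta,\omega)$, where $\eta$ consists of the first $r$ bits, and set $\eta_j:=0$ for $j>r$. Let $\mathcal E$ be the edge set of the cube formed by the remaining $M-r$ bits. For an edge $e=\{\omega,\omega'\}$ in direction $m$, put $\gamma_e=\gamma_m$ and $\mathbf b_e=\mathbf e_\omega-\mathbf e_{\omega'}$. The Laplacian of this smaller cube is

$$L:=\sum_{e\in\mathcal E}\gamma_e\mathbf b_e\mathbf b_e^T=\sum_{m=r+1}^M\gamma_m(I-X_m)\preceq2T_rI .$$

The next lemma supplies one sparsifier of $L$ for each $\eta$. Its proof combines leverage scores [21] with the binary rounding of Lovász, Spencer and Vesztergombi [16]. The use of [17] to obtain sparsifiers with controlled degrees is known; see, for example, [3]. The additional feature here is the dependence of the error on $\eta$.

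**Lemma 4.4.** *There are numbers $p_e\in(0,1]$, an integer $J$ and sets $\mathcal E_\eta\subset\mathcal E$, $\eta\in\{0,1\}^r$, such that every vertex meets at most $648r$ edges of $\mathcal E_\eta$ and*

$$\sum_{e\in\mathcal E_\eta}\frac{\gamma_e}{p_e}\mathbf b_e\mathbf b_e^T-L=\sum_{j=1}^J(-1)^{\eta_j}D_j(\eta). \tag{4.3}$$

*Here $D_j(\eta)$ is symmetric, does not depend on $\eta_1,\dots,\eta_j$, and satisfies*

$$\pm D_j(\eta)\preceq51\,(2^jr)^{-1/2}L. \tag{4.4}$$

*Proof.* Let $L^+$ be the pseudoinverse of $L$. Each $\mathbf b_e$ lies in the range of $L$. By translation invariance, the positive number $\ell_m:=\gamma_e\mathbf b_e^TL^+\mathbf b_e$ depends only on the direction $m$ of $e$. There are $2^{M-r-1}$ edges in each direction and $\operatorname{tr}(L^+L)\le2^{M-r}$, so $\sum_m\ell_m\le2$.

Let $p_m$ be the smallest of the numbers $1,\frac12,\frac14,\dots$ that is at least $\min(1,r\ell_m)$. Then $\sum_mp_m\le4r$. Put $p_e=p_m$ for edges in direction $m$, and define

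$$\mathbf u_e:=\begin{pmatrix}(\gamma_e/p_e)^{1/2}(L^+)^{1/2}\mathbf b_e\\ (8r)^{-1/2}\mathbf b_e\end{pmatrix},\qquad S(\theta):=\sum_e\theta_e\mathbf u_e\mathbf u_e^T\quad(\theta\in\mathbb R^{\mathcal E}).$$

The diagonal blocks of the positive semidefinite matrix $S(p)$ are $L^+L$ and $(8r)^{-1}\sum_mp_m(I-X_m)$. Both have norm at most $1$, so $\|S(p)\|\le2$. If $p_e<1$, then $\|\mathbf u_e\|^2=\ell_m/p_m+1/(4r)\le2/r$.

We now describe one rounding step. Let $j\ge1$. Let $\theta\in[0,1]^{\mathcal E}$ have entries in $2^{-j}\mathbb Z$, with $\theta_e=1$ whenever $p_e=1$. Let $\mathcal F$ be the set of edges for which $2^j\theta_e$ is odd. On $\mathcal F$ we have $p_e<1$ and $2^{-j}\le\theta_e\le1-2^{-j}$. Therefore

$$\sum_{e\in\mathcal F}\|\mathbf u_e\|^2\mathbf u_e\mathbf u_e^T\preceq\frac{2^{j+1}}r\,S(\theta).$$

Fix, once for each pair $(j,\theta)$, signs $\xi_e$ on $\mathcal F$ given by Theorem 4.3. Let $\Delta_j(\theta)$ equal $2^{-j}\xi_e$ on $\mathcal F$ and zero elsewhere. Then

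$$\|S(\Delta_j(\theta))\|\le4\,(2^{1-j}/r)^{1/2}\,\|S(\theta)\|^{1/2}. \tag{4.5}$$

Both vectors $\theta\pm\Delta_j(\theta)$ have entries in $[0,1]\cap2^{1-j}\mathbb Z$, and they equal $1$ wherever $p_e=1$. By (4.5),

$$\|S(\theta\pm\Delta_j(\theta))\|^{1/2}\le\|S(\theta)\|^{1/2}+2\,(2^{1-j}/r)^{1/2}. \tag{4.6}$$

Choose $J\ge1$ with all $p_e\in2^{-J}\mathbb Z$. For each $\eta$, define

$$\theta^J:=p,\qquad\theta^{j-1}:=\theta^j+(-1)^{\eta_j}\Delta_j(\theta^j),\qquad j=J,\dots,1 .$$

The vector $\theta^j$ does not depend on $\eta_1,\dots,\eta_j$. By (4.6),

$$\|S(\theta^j)\|^{1/2}\le\sqrt2+2\sum_{i\ge1}2^{(1-i)/2}<9\qquad(0\le j\le J).$$

The final vector $\theta^0$ is the indicator of a set $\mathcal E_\eta$. The diagonal entries of the second block of $S(\theta^0)$ are the vertex degrees of $\mathcal E_\eta$ divided by $8r$. So these degrees are at most $81\cdot8r=648r$.

Set

$$D_j(\eta):=\sum_e[\Delta_j(\theta^j)]_e\,\frac{\gamma_e}{p_e}\,\mathbf b_e\mathbf b_e^T .$$

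Then (4.3) follows by telescoping. The first block of $S(\Delta_j(\theta^j))$ is $(L^+)^{1/2}D_j(\eta)(L^+)^{1/2}$. By (4.5), its norm is at most $36\sqrt2\,(2^jr)^{-1/2}$. Since the range of $D_j(\eta)$ lies in that of $L$, this proves (4.4). ∎

We can now prove the main upper bound.

**Theorem 4.5.** *For all $r,M\in\mathbb N$ there is a weight family $w$ with $\deg w\le649r$, depending only on $r$, $M$ and $(\gamma_m)$, such that*

$$(1-\varepsilon_r)A\preceq P_w\preceq(1+\varepsilon_r)A$$

*for every $k$, every $X_h$ and every coefficient satisfying (A1). Here*

$$\varepsilon_r:=\frac{102\,T_r}{\sqrt{r(\delta+T_r)}}\sum_{j\ge1}\frac1{\sqrt{2^j(\delta+T_r+\gamma_j)}}\ \le\ \frac{250}{\sqrt r}\cdot\frac{T_r}{\delta+T_r}. \tag{4.7}$$

*Proof.* If $M\le r$, take all weights equal to $1$. Otherwise, let $w_m=1$ for $1\le m\le r$. For $m>r$, let $e$ be the edge at $\omega$ in direction $m$. Put $w_m(\eta,\omega)=1/p_e$ if $e\in\mathcal E_\eta$, and $w_m(\eta,\omega)=0$ otherwise. Finally, let

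$$w_0=1+\sum_{m=1}^M\gamma_m(w_m-1).$$

Then $\deg w\le649r$. By (4.3),

$$H_w-H=\sum_{m=r+1}^M\gamma_m(W_m-I)(I-X_m)=\sum_{j=1}^JE_j,\qquad E_j:=\bigoplus_\eta(-1)^{\eta_j}D_j(\eta).$$

Let $\bar L=\bigoplus_\eta L$, and write $\|\mathbf f\|_B^2=\mathbf f^TB\mathbf f$. From (4.4),

$$|\mathbf f^TE_j\mathbf g|\le51\,(2^jr)^{-1/2}\,\|\mathbf f\|_{\bar L}\|\mathbf g\|_{\bar L}. \tag{4.8}$$

By (4.1), $H\succeq\delta I+\bar L$. Since $\bar L\preceq2T_rI$, we have

$$\|\mathbf f\|_{\bar L}^2\le\frac{2T_r}{\delta+2T_r}\,\|\mathbf f\|_H^2. \tag{4.9}$$

We claim that, for every $j$,

$$|\mathbf f^TE_j\mathbf f|\le\frac{102\,(2^jr)^{-1/2}\,T_r}{\sqrt{(\delta+T_r)(\delta+T_r+\gamma_j)}}\,\|\mathbf f\|_H^2. \tag{4.10}$$

For $j>r$ this follows from (4.8) and (4.9), because $\gamma_j\le T_r$.

Let $j\le r$. Since $D_j(\eta)$ does not depend on $\eta_j$, we have $X_jE_jX_j=-E_j$. On the other hand, $X_j$ commutes with $H$. Split $\mathbf f=\mathbf f_++\mathbf f_-$ with $X_j\mathbf f_\pm=\pm\mathbf f_\pm$. Then

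$$\mathbf f^TE_j\mathbf f=2\,\mathbf f_+^TE_j\mathbf f_-,\qquad\|\mathbf f\|_H^2=\|\mathbf f_+\|_H^2+\|\mathbf f_-\|_H^2 .$$

On $\mathbf f_-$, the term $\gamma_j(I-X_j)$ in (4.1) acts as $2\gamma_jI$. Hence (4.9) improves to

$$\|\mathbf f_-\|_{\bar L}^2\le\frac{2T_r}{\delta+2\gamma_j+2T_r}\,\|\mathbf f_-\|_H^2 .$$

Combine this with (4.8), with (4.9) for $\mathbf f_+$, and with $2\|\mathbf f_+\|_H\|\mathbf f_-\|_H\le\|\mathbf f\|_H^2$. This gives (4.10).

Summing (4.10) over $j$ shows that $\pm(H_w-H)\preceq\varepsilon_rH$, and Lemma 4.2 applies. The inequality in (4.7) follows from $102\sum_{j\ge1}2^{-j/2}<250$. ∎

**Remark 4.6.** Suppose that only the total number of blocks is restricted. Then the bound $O(r^{-1/2})$ already follows from Lemma 4.2 and [4]: sparsify the Laplacian of the whole cube and take a random translate of the weights. Theorem 4.5 adds the bound on every row and the dependence on $T_r$ and $\delta$ needed to match Theorem 3.3.

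## 5. A randomized construction

Theorem 4.5 works on a cube with $2^M$ vertices and has large constants. We now construct weights from random tables that do not depend on $h$, $k$ or $M$. The resulting estimate is not uniform in $\delta$.

### 5.1. Analysis of the construction

Let $N$ be a power of two, and let $\oplus$ denote bitwise addition modulo two. Consider the group of parameters $m\in\{N,\dots,2N-1\}$. Choose $q$ with $12\log(2N)\le q\le N$, and put $p=q/N$.

Let $B$ be the adjacency matrix of a random bipartite graph with vertex classes $\{0,\dots,N-1\}$ and $\{N,\dots,2N-1\}$. Each edge is present independently with probability $p$. For $m\le M$ in the group, set

$$w_m(\omega):=\frac1p\,B_{\chi(\omega),\,\chi(\omega)\oplus m},\qquad\chi(\omega):=\bigoplus_{\substack{N\le l<2N,\ l\le M\\ \omega_l=1}}l. \tag{5.1}$$

Flipping $\omega_m$ exchanges $\chi(\omega)$ and $\chi(\omega)\oplus m$, so $w_m$ does not depend on $\omega_m$. The map $\chi$ is the syndrome map of an extended Hamming code. Codes of this kind were used to build bounded-degree spanners of the cube in [18].

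We need the following result of Lei and Rinaldo [14, Theorem 5.2]. Suppose that a random graph on $n$ vertices has independent edges with probabilities at most $q'/n$, where $q'\ge\log n$. Then, with probability at least $1-n^{-3}$, its adjacency matrix satisfies

$$\|B-\mathbb EB\|\le C\sqrt{q'}, \tag{5.2}$$

where $C$ is an absolute constant.

**Lemma 5.1.** *With probability at least $1-N^{-2}$, all degrees of the graph are at most $2q$ and, for all $M$ and all nonincreasing positive sequences $(\gamma_m)$,*

$$\Big\|\sum_{N\le m<2N,\ m\le M}\gamma_m(W_m-I)X_m\Big\|\le C\,\frac{N\gamma_N}{\sqrt q}, \tag{5.3}$$

*where $C$ is an absolute constant.*

*Proof.* Let $R_m$ be the symmetric $2N\times2N$ matrix with entries $B_{i,i\oplus m}-p$ in the positions $(i,i\oplus m)$ and zeros elsewhere. The isometry $\mathbf e_\omega\mapsto\mathbf e_\omega\otimes\mathbf e_{\chi(\omega)}$ intertwines $(W_m-I)X_m$ with $p^{-1}X_m\otimes R_m$. The matrices $X_m$ commute and have eigenvalues $\pm1$. By simultaneous diagonalization and convexity, the left-hand side of (5.3) is at most

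$$\frac{\gamma_N}p\ \max_{z}\ \Big\|\big[z_{i\oplus j}(B_{ij}-p)\big]_{i<N\le j}\Big\|, \tag{5.4}$$

where $z$ ranges over the $2^N$ sign vectors indexed by the group.

We bound this maximum by the light–heavy decomposition of Kahn and Szemerédi [8]. Let $\mathcal N$ be a $\frac14$-net of the unit sphere of $\mathbb R^N$ with at most $9^N$ points. The norm of an $N\times N$ matrix is at most twice the maximum of its bilinear form on $\mathcal N\times\mathcal N$. For $\mathbf f,\mathbf g\in\mathcal N$, call a pair $(i,j)$ *light* if $|f_ig_j|\le\sqrt q/N$, and *heavy* otherwise.

Consider the two sums

$$\sum_{\text{light}}z_{i\oplus j}f_ig_j(B_{ij}-p),\qquad\sum_{\text{light}}|f_ig_j|(B_{ij}-p).$$

Each has independent centered terms bounded by $\sqrt q/N$, and variance at most $q/N$. By Bernstein's inequality, each exceeds $9\sqrt q$ in modulus with probability at most $2e^{-81N/8}$. There are at most $81^N(2^N+1)$ such sums. Hence all of them have modulus at most $9\sqrt q$, except with probability at most $4e^{-4N}$.

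For the heavy pairs, $\sum_{\text{heavy}}|f_ig_j|\le(N/\sqrt q)\sum_{i,j}f_i^2g_j^2=N/\sqrt q$. On the event just described, we therefore have for every $z$

$$\begin{aligned}\Big|\sum_{\text{heavy}}z_{i\oplus j}f_ig_j(B_{ij}-p)\Big|&\le\sum_{\text{heavy}}|f_ig_j|(B_{ij}-p)+2p\sum_{\text{heavy}}|f_ig_j|\\&\le\|B-\mathbb EB\|+9\sqrt q+2\sqrt q .\end{aligned}$$

Apply (5.2) with $n=2N$ and $q'=2q$. The maximum in (5.4) is then $O(\sqrt q)$, which gives (5.3).

By Chernoff's bound, some degree exceeds $2q$ with probability at most $2Ne^{-q/3}\le(2N)^{-3}$. The total failure probability is at most $4e^{-4N}+2(2N)^{-3}\le N^{-2}$. ∎

Let $\sigma>1$, and let $r$ be a power of two. Put

$$n_r:=\Big\lceil\frac{\log_2r}{2\sigma-2}\Big\rceil,\qquad N_i:=2^ir,\qquad q_i:=\frac r{(i+1)^2}.$$

Let $w_m=1$ for $0\le m<r$, and let $w_m=0$ for $m\ge N_{n_r}$. For $0\le i<n_r$, define the weights with $N_i\le m<2N_i$ by (5.1) with $(N,q)=(N_i,q_i)$. The condition $12\log(2N_i)\le q_i\le N_i$ holds for all these $i$ once $r\ge r_0(\sigma)$.

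**Theorem 5.2.** *Let $r\ge r_0(\sigma)$ be a power of two. With probability at least $1-2r^{-2}$, the following holds simultaneously for all $h,k,M$ and all coefficients satisfying (A1) with $\gamma_m\le\bar\gamma m^{-\sigma}$. The matrix $P_w$ has at most $10r+1$ nonzero blocks per row, and*

$$\pm(P_w-A)\preceq C_\sigma\,\bar\gamma\,\delta^{-1}r^{1/2-\sigma}A .$$

*Proof.* The events of Lemma 5.1 all occur with probability at least $1-\sum_iN_i^{-2}\ge1-2r^{-2}$. In that case $\deg w\le r+2\sum_iq_i\le5r$, and

$$\|H_w-H\|\le C\bar\gamma\sum_{i\ge0}\frac{(i+1)(2^ir)^{1-\sigma}}{\sqrt r}+\bar\gamma\sum_{m\ge N_{n_r}}m^{-\sigma}\le C_\sigma\bar\gamma\,r^{1/2-\sigma}.$$

The last step uses $2^{n_r(1-\sigma)}\le r^{-1/2}$. Since $H\succeq\delta I$, Lemma 4.2 applies. ∎

### 5.2. Implementation and complexity

Only the graphs with $N_i\le M$ are needed. On the event of Theorem 5.2 they have $O(rM)$ edges in total. Block row $\alpha$ is obtained by computing the syndromes of $\alpha\bmod2$ and reading one adjacency list from each graph. A product with $P_w$ then takes $O(rN_y)$ products with the matrices $K_m$, which is the same bound as for $P_r$.

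As with $P_r$, the action of the inverse must be approximated. We do not claim that the gain survives a single Gauss–Seidel sweep. An inner iteration can be used instead.

For example, Theorem 4.5 gives a matrix $P_w$ with $O(1)$ blocks per row and $\varepsilon_r\le\frac12$. It satisfies $\frac\delta2P_0\preceq P_w\preceq3P_0$. So $O(\delta^{-1/2})$ Chebyshev steps for $P_w$, preconditioned by $P_0$, define a preconditioner for $A$ with condition number $O(1)$.

The matrix $A$ has $N_y(1+2kM/(k+M))$ structurally nonzero blocks. Apart from setup, reducing the error by a fixed factor therefore takes

$$O\big((\min(k,M)+\delta^{-1/2})\,N_y\big)$$

products with stiffness matrices. The standard bound for mean-based conjugate gradients is $O(\min(k,M)\,\delta^{-1/2}N_y)$ such products. Both methods use $O(\delta^{-1/2}N_y)$ solves with $K_0$.

**Remark 5.3.** Our comparison with truncation concerns bounds that are uniform in $k$. A multi-index in $\mathbb I_k^M$ has at most $k$ nonzero entries. Applying the Cauchy–Schwarz inequality to the degree-raising part of $\sum_mt_mG_m$ thus gives $\|\sum_mt_mG_m\|\le2\sqrt k\,\|t\|$. Hence

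$$\varepsilon(P_r)\le2\sqrt k\,\delta^{-1}\Big(\sum_{m>r}\gamma_m^2\Big)^{1/2}.$$

For fixed $\delta$ and $k$, and $\gamma_m=O(m^{-\sigma})$, truncation already has the rate $r^{1/2-\sigma}$. Theorem 5.2 removes the factor $\sqrt k$. We do not predict a gain at the degrees $k\le6$ used in the experiments of [5].

## 6. Test problems

### 6.1. Test problem 1: planar Fourier modes

The affine test problem of [5] has $\Omega=(0,1)^2$, $a_0=1$ and

$$a_m(x)=\gamma_m\cos(2\pi\beta_1(m)x_1)\cos(2\pi\beta_2(m)x_2),\qquad\gamma_m=\frac{\tau\,m^{-\sigma}}{\zeta(\sigma)},$$

with integer frequencies $\beta_1(m),\beta_2(m)$. The values used there are $\sigma\in\{2,4\}$ and $\tau=0.9999$. Assumption (A2) holds at $x_*=(\frac12,\frac12)$, so the next theorem applies.

**Theorem 6.1.** *Assume (A1) and (A2) with $\gamma_m=\tau m^{-\sigma}/\zeta(\sigma)$, where $\sigma>1$. For all $s\in\mathbb N$ and $\tau\in(0,1)$,*

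$$\varepsilon_*(s)\asymp\frac{\tau\,s^{1/2-\sigma}}{\sqrt{1-\tau+s^{1-\sigma}}},\qquad\sup_{h,k,M}\varepsilon(P_s)\asymp\frac{\tau\,s^{1-\sigma}}{1-\tau+s^{1-\sigma}} .$$

*The implied constants depend only on $\sigma$. The upper bound for $\varepsilon_*(s)$ is attained with at most $s$ nonzero blocks in every row.*

*Proof.* We have $T_s\asymp T_{2s}\asymp\tau s^{1-\sigma}$ and $\delta+T_s\asymp1-\tau+s^{1-\sigma}$. The second relation now follows from Proposition 3.2. The lower bound in the first follows from Theorem 3.3.

For the upper bound, note that $\delta+\gamma_j\ge j^{-\sigma}/\zeta(\sigma)$. So the series in (4.7) is bounded in terms of $\sigma$ alone. If $s\ge1299$, apply Theorem 4.5 with $r=\lfloor s/1299\rfloor$. Each row then has at most $1298r+1\le s$ nonzero blocks, and $\varepsilon_r$ has the required order. If $s<1299$, or if $\varepsilon_r\ge1$, use $P_0$, for which $\varepsilon(P_0)\le\tau$. ∎

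The table shows the two extreme regimes for $\varepsilon$ with $s$ blocks per row.

| | truncation | best possible |
|---|---|---|
| fixed $\tau$, $s\to\infty$ | $\asymp s^{1-\sigma}$ | $\asymp s^{1/2-\sigma}$ |
| supremum over $\tau<1$ | $1$ (unbounded $\kappa$) | $\asymp s^{-\sigma/2}$ |

In particular, as $\tau\to1$, truncation needs a number of blocks per row of order $(1-\tau)^{-1/(\sigma-1)}$ to guarantee $\kappa\le2$. Row-dependent truncation needs a bounded number.

The same rate governs operator compression. Let $\mathcal A$ be the infinite block matrix of the model problem in the Legendre basis. Its blocks map $H_0^1(\Omega)$ to $H^{-1}(\Omega)$, and we equip $H^1_0(\Omega)$ with the energy norm of $a_0$.

**Corollary 6.2.** *Under the assumptions of Theorem 6.1, fix $\tau$. The distance in operator norm from $\mathcal A$ to the operators with at most $s$ nonzero blocks per row and column is of exact order $s^{1/2-\sigma}$.*

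*Proof.* The weights of Theorem 5.2 are consistent as $M$ grows, so they define one infinite symmetric block matrix. The theorem holds for all finite-dimensional spatial subspaces, and $\|\mathcal A\|\le2$. The upper bound follows by density.

For the lower bound, apply the difference of the two operators to $\mathbf e_0\otimes\phi_h$. For all but at most $s$ values of $m$, the approximating block in position $(\mathbf e_m,0)$ vanishes. The corresponding component of the result has norm at least $c_1\big|\int_\Omega a_m|\nabla\phi_h|^2dx\big|$, which tends to $c_1\gamma_m$ as $h\to0$. By Fatou's lemma, the distance is at least $c_1(\sum_{m>s}\gamma_m^2)^{1/2}$. ∎

This closes the gap between $\sigma-1$ and $\sigma-1/2$ for compression in the parametric variables. It makes no statement about spatial compression.

### 6.2. Test problem 2: disjoint inclusions

This example shows that (A1) cannot be replaced in Theorem 4.5 by the pointwise assumption of [5]. Let $a_0=1$. For $m\le M$, let $a_m$ be $\tau$ times the indicator of $\Omega_m$, where $\Omega_1,\dots,\Omega_M\subset\Omega$ are disjoint open sets and $0<\tau<1$. Let $a_m=0$ for $m>M$. Then $\|\sum_m|a_m|\|_\infty=\tau<1$.

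**Proposition 6.3.** *Let $k=M>s$, and suppose that each $\Omega_m$ supports a nonzero function in $X_h$. Then every symmetric positive definite $P$ with at most $sN_y$ nonzero blocks has $\varepsilon(P)\ge\tau/2$.*

*Proof.* The matrix $A$ has $MN_y$ nonzero off-diagonal blocks. So some block $(\alpha,\alpha+\mathbf e_m)$ of $P$ vanishes. Let $\phi\in X_h$ be nonzero and supported in $\Omega_m$. The two vectors $(\mathbf e_\alpha\pm\mathbf e_{\alpha+\mathbf e_m})\otimes\phi$ have equal $P$-energy. Their $A$-energies are in the ratio $(1+\tau c)/(1-\tau c)$, where $c=c_{\alpha_m+1}>\frac12$. ∎

Since $\varepsilon(P_0)\le\tau$, no fixed number of blocks per row improves on the mean-based value of $\varepsilon$ by more than a factor of two over this family.

## 7. Summary and future work

Under (A1) and (A2), and in the worst case over the discretization, truncation is the best way to couple the first $r$ parameters. It is not the best use of $O(r)$ blocks per row. Under (A1), row-dependent truncation improves the bound by a factor of order at least $\sqrt r$ and remains effective as $\tau\to1$. For algebraically decaying amplitudes satisfying (A2), Theorem 6.1 determines the optimum up to constants that depend only on the decay rate.

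Several questions remain. We do not know a construction in time polynomial in $r$ and $M$ that attains (4.7). The constants in our upper bounds are large or unspecified, and we have not tested the preconditioners numerically. It would also be useful to combine Corollary 6.2 with spatial compression in a fully adaptive solver.
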